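# The Limits of Proximal Averaging with Vanishing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal average gradient method of Yu, Zheng, Marchetti-Bowick and Xing converges, for a fixed step size, to a critical point of a surrogate problem. Its authors state without proof that sending the step size to zero gives convergence to a critical point of the original problem. We show how much of this is true for semi-algebraic problems with a Lipschitz-smooth loss, Lipschitz components and nonincreasing steps $\mu_t<1/L$.

We construct a three-variable problem on which the iterates stay bounded and never converge, whenever the steps start small, are halved infinitely often, and satisfy $\sqrt t\,\mu_t\not\to0$. In a five-variable version, even the exact limits of successive stages oscillate. Conversely, every bounded run has finite length if $\sum_t\mu_t/\sqrt t<\infty$, or if $\mu_t=\eta t^{-a}$ for any $a>0$. So every power law is safe, but its rounding to powers of two is safe exactly when $a>1/2$. Finally, on a robust support vector machine with three examples, the limit is not critical.

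## 1 Introduction

A sum of nonconvex, nonsmooth functions rarely has a computable proximal map, even when each term does. Yu, Zheng, Marchetti-Bowick and Xing [1], building on [2, 3], replace that map by the average of the individual ones. Their algorithm, PA-PG, is the proximal gradient method for a surrogate whose error is proportional to the step size $\mu$. Their main guarantee is that, for fixed $\mu$, the *whole sequence* of iterates converges if it is bounded.

To remove the error one must let $\mu$ vanish. At the end of Section 4 of [1] it is asserted, without a proof or a schedule, that the iterates then converge to a critical point of the original problem. Since the surrogate now changes at every step, the usual Kurdyka–Łojasiewicz argument [4, 5] does not apply.

Later work leaves the question open:

a) Analyses of variable smoothing give complexity bounds, with parameters of order $t^{-1/3}$ [6], or information on cluster points [7].

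b) Treating the change as a perturbation of a fixed objective requires fast decay [8]. For steps $t^{-a}$ this leads to the condition $a>1/2$, as in [9].

c) For nonsmooth semi-algebraic functions, Lai and Song [10] prove that bounded subgradient sequences converge with steps of order $1/t$.

d) The closest negative result is Tao's [11], which gives counterexamples to whole-sequence convergence for a different family of variable smoothing methods.

We make the following contributions.

- **A counterexample.** PA-PG can oscillate forever with a bilinear loss and three elementary components. This happens for every small enough schedule that has infinitely many drops by a fixed factor and is not $o(t^{-1/2})$ (Theorem 1). Running each stage to its limit does not help (Theorem 2).
- **A matching threshold.** Every schedule with $\sum_t\mu_t/\sqrt t<\infty$ gives bounded runs finite length (Theorem 3a). Hence the exponent $1/2$ is sharp.
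- **Convergence below the threshold.** The same conclusion holds for every power law, however slow (Theorem 3b). To our knowledge no earlier result gives whole-sequence convergence of PA-PG for $a\le1/2$. The proof builds a Lyapunov function that moves with the surrogate.
- **The nature of the limit.** The limit satisfies a componentwise stationarity condition, but it need not be critical, even on the robust SVM model of [1] (Theorem 4).

Section 2 states the problem and the examples. Section 3 develops the tools, and Section 4 gives the main theorems. All proofs are in the supplement.

## 2 Problem Formulation

As in [1], consider

$$\min_{w\in\mathbb R^p}\ \ell(w)+\sum_{k=1}^K\alpha_kf_k(w),\qquad \alpha_k>0,\quad\sum_k\alpha_k=1.\tag{1}$$

**Assumption 1** *The gradient of $\ell$ is $L$-Lipschitz. Each $f_k$ is $M_k$-Lipschitz, with $M_k>0$, and bounded below. All these functions are semi-algebraic.*

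Write $\mathsf P^\mu_f(z)=\operatorname{argmin}_v f(v)+\frac1{2\mu}\|v-z\|^2$. If $f$ is $M$-Lipschitz, every such minimizer lies within $\mu M$ of $z$.

A *schedule* is a positive sequence with $1/L>\mu_1\ge\mu_2\ge\cdots\to0$. A *run* of PA-PG is any sequence with

$$z_t=w_{t-1}-\mu_t\nabla\ell(w_{t-1}),\qquad w_t=\sum_k\alpha_kv_{t,k},\qquad v_{t,k}\in\mathsf P^{\mu_t}_{f_k}(z_t).\tag{2}$$

Our results hold for all choices of $v_{t,k}$. By [1, Proposition 4], this includes the selection rule used there. We put $d_t=\|w_t-w_{t-1}\|$. A run has *finite length* if $\sum_td_t<\infty$, and it then converges.

**Example 1 (A switch reset by the step size)** Fix $\lambda>1$, and set $H=30\lambda/(\lambda-1)$ and $M=2H$. Define

$$a_A=(-1,-10-H),\quad a_B=(3,10-H),\quad a_C=(7,6-H),\quad b=(-2,2H-10).$$

For $y=(y^{(1)},y^{(2)})\in\mathbb R^2$ let

$$g_1(y)=M\|y\|,\qquad g_2(y)=\max\Big\{-\max_{j}\langle a_j,y\rangle,\,-3M\Big\},\qquad g_3(y)=\max\{-\langle b,y\rangle,\,-3M\}.$$

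With $w=(x,y)\in\mathbb R^3$, take

$$\ell(w)=-x\,y^{(1)},\qquad f_k(w)=M\operatorname{dist}(x,[0,1])+g_k(y),\qquad\alpha_k=\tfrac13 .$$

Assumption 1 holds with $L=1$. Adding $(\|w\|-3)_+^2$ to $\ell$ would make the objective coercive without changing the runs we study.

The idea is as follows. The rescaled variable $y/\mu$ settles in one of two wells, $A$ or $B$. Well $B$ pushes $x$ to the right and disappears at $x=2/3$. The state then falls through $C$ into $A$, which pushes $x$ back to $0$. A drop in $\mu$ stretches $y/\mu$ and returns the state to $B$.

**Example 2 (Robust SVM)** In the truncated hinge model of [1], take $w\in\mathbb R$, $\ell(w)=w^2/18$, equal weights, and

$$f_k(w)=\min\{2,(1-c_kw)_+\},\qquad (c_1,c_2,c_3)=(1,-1,\tfrac12).$$

The first two examples are one point with opposite labels, and $f_1+f_2\equiv2$. On $(-2,2)$ the objective is smooth, with derivative $w/9-1/6$.

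## 3 Technical Results

Proximal averages of nonconvex functions are not unique. We use the version given by the convex formula of [3]. For $\mu\ge0$ put

$$F(w,\mu)=\ell(w)+\min_{\sum_k\alpha_k\xi_k=0}\ \sum_k\alpha_k\Big[f_k(w+\mu\xi_k)+\frac\mu2\|\xi_k\|^2\Big].$$

Then $F(\cdot,0)$ is the objective in (1). For any function $G(w,\mu)$, its *slope* in $w$ is

$$|\nabla G|(w,\mu)=\limsup_{v\to w}\frac{(G(w,\mu)-G(v,\mu))_+}{\|w-v\|}.$$

Let $\Lambda=4\sum_k\alpha_kM_k^2$ and $c=(1-\mu_1L)/2$. The first result collects the descent properties of (2) (proof in Appendix A).

**Proposition 1** *Under Assumption 1, $F$ is continuous, semi-algebraic and $\Lambda$-Lipschitz in $\mu$. Every run satisfies, for all $v\in\mathbb R^p$,*

$$F(w_t,\mu_t)+\frac{c\,d_t^2}{\mu_t}\le F(v,\mu_t)+\frac{\|v-w_{t-1}\|^2}{\mu_t},\qquad |\nabla F|(w_t,\mu_t)\le\frac{2d_t}{\mu_t}.\tag{3}$$

*In particular, $E_t=F(w_t,\mu_t)+\Lambda\mu_t$ satisfies*

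$$E_t+c\,d_t^2/\mu_t\le E_{t-1}\qquad(t\ge2).\tag{4}$$

Below, *definable* refers to the structure generated by the semi-algebraic sets and the real power functions. It is o-minimal and polynomially bounded [12]. We use definable choice, $C^1$ cell decomposition and the monotonicity theorem [13]. We also use the fact that, as $s\downarrow0$, a definable function of $s$ is either eventually zero or asymptotic to a nonzero multiple of a power of $s$ [13].

The coordinates of a bounded definable curve $\gamma$ are monotone near $0$, so $\|\gamma'\|$ is integrable there. Therefore

$$\|\gamma'(s)\|=O(s^{\epsilon-1})\quad\text{as }s\downarrow0,\text{ for some }\epsilon\in(0,1).\tag{5}$$

The next result says that definable sets move at an integrable speed. It is a form of the desingularization of Daniilidis and Drusvyatskiy [14] (proof in Appendix B).

**Proposition 2** *Let $S_\mu$, $0<\mu\le1$, be a definable family of nonempty compact subsets of a fixed ball. There is $\epsilon\in(0,1)$ such that, for all small enough $\mu\le\mu'$, the Hausdorff distance between $S_\mu$ and $S_{\mu'}$ is at most $(\mu')^\epsilon-\mu^\epsilon$.*

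Now let $G:\mathbb R^n\times(0,1]\to\mathbb R$ be definable, and let $D\subset\mathbb R^n$ be nonempty, bounded and definable. With $\inf\emptyset=\infty$, set

$$m(r,\mu)=\inf\{|\nabla G|(w,\mu):w\in D,\ G(w,\mu)=r\}.$$

The following is a parametric and truncated version of the talweg construction [15, 16] (proof in Appendix C).

**Proposition 3** *For every positive definable function $\omega(\mu)$ there is a bounded definable function $\varphi(r,\mu)$ with the following property. For each $\mu$, the function $\varphi(\cdot,\mu)$ is nondecreasing and $1/\omega(\mu)$-Lipschitz, and*

$$\partial_r\varphi(r,\mu)\ge\frac1{m(r,\mu)+\omega(\mu)}\quad\text{for all but finitely many }r.$$

It implies a Łojasiewicz inequality with a small error. No regularity of $G$ at $\mu=0$ is required (proof in Appendix C).

**Proposition 4** *For every $r_0\in\mathbb R$ there are $\theta\in(0,1)$ and $\epsilon,\delta>0$ such that*

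$$|G(w,\mu)-r_0|^\theta\le|\nabla G|(w,\mu)+\mu^\epsilon$$

*whenever $w\in D$, $0<\mu\le1$ and $|G(w,\mu)-r_0|<\delta$.*

## 4 Theoretical Limits

We begin with the counterexample (proof in Appendix D).

**Theorem 1** *Consider Example 1 with any schedule such that*

$$\mu_1\le1/M,\qquad \mu_t\ge\lambda\mu_{t+1}\ \text{ for infinitely many }t,\qquad\limsup_t\sqrt t\,\mu_t>0 .$$

*Every run with $x_0\in[0,1]$ and $\|y_0\|\le1$ is bounded and does not converge.*

Multiplying $\ell$ and all $f_k$ by a constant has the same effect as multiplying the steps by it. So the bound on $\mu_1$ can be met by rescaling the instance.

One might hope to avoid the oscillation by solving each surrogate to convergence and reporting only the stage limits. Two copies of the switch rule this out. Take $\lambda=2$, $w=(x,y,y')\in\mathbb R^5$, equal weights, and

$$\ell(w)=-x\,y^{(1)}-(1-x)\,y'^{(1)},\qquad f_k(w)=M\operatorname{dist}(x,[0,1])+g_k(y)+g_k(y').\tag{6}$$

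**Theorem 2** *Let $\eta>0$ be small enough. In stage $i=0,1,2,\dots$, run PA-PG on (6) with constant step $2^{-i}\eta$. Start stage $0$ at the origin and each later stage at the limit of the previous one. Then every stage converges, and the $x$-coordinates of the limits are $0,1,0,1,\dots$*

The proof is in Appendix E.

For the positive side, call a schedule *regular* if there is $q>0$ such that, for every $\epsilon>0$,

$$\sum_t\mu_t^{q+\epsilon}<\infty\qquad\text{and}\qquad\sum_{t\ge2}\mu_t^{\epsilon-q}\Big(\frac{\mu_{t-1}}{\mu_t}-1\Big)^2<\infty.\tag{7}$$

The power law $\mu_t=\eta t^{-a}$ is regular with $q=1/a$, since both summands are $O(t^{-1-a\epsilon})$.

**Theorem 3** *Let Assumption 1 hold. Every bounded run of PA-PG has finite length if the schedule either*

*(a) satisfies $\sum_t\mu_t/\sqrt t<\infty$, or*

*(b) is regular.*

The proof is in Appendix F. Part (a) adapts the familiar perturbation argument. Part (b) needs more, because for slow schedules the change in the surrogate can drive motion over a constant distance, as Theorem 1 shows.

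We rescale the values of $F$ by Proposition 3, and use Proposition 2 to carry each iterate to the next surrogate. By (3), the cost of this transport is *quadratic* in the distance moved, which makes it summable for regular schedules. Analyzing a rescaled objective near a limiting value is an idea we take from the proof of Thom's gradient conjecture [17].

Call a schedule *safe* if every bounded run converges, on every problem that satisfies Assumption 1 with $L<1/\mu_1$. Theorems 1 and 3 give a sharp statement.

**Corollary 1** *Let $a,\eta>0$ and $\mu_t=\eta t^{-a}$. This schedule is always safe. The rounded schedule $2^{\lfloor\log_2\mu_t\rfloor}$ is safe if and only if $a>1/2$.*

Thus, for slow schedules, convergence cannot be decided from the order of magnitude of the steps.

It remains to identify the limit. Let $\partial$ denote the limiting subdifferential (proof in Appendix G).

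**Theorem 4** *Let $\sum_t\mu_t=\infty$.*

*(a) Under Assumption 1, the limit $w^*$ of any run of finite length satisfies*
$$0\in\nabla\ell(w^*)+\sum_k\alpha_k\partial f_k(w^*).$$

*(b) In Example 2, if $\mu_1\le1$ and $w_0\in[0,1]$, then $w_t\to1$. The objective is smooth near $1$, with derivative $-1/18$ at that point.*

Spurious limits caused by an inexact sum rule are known for subgradient methods [18]. Part (b) shows that for PA-PG they can attract a whole interval of starting points, under all the schedules it covers.

## 5 Conclusions

For semi-algebraic problems, the convergence theorem of [1] extends to vanishing steps that decay either quickly or regularly. It fails for slow schedules with repeated drops, including ordinary continuation by halving. Even when it holds, the limit need not be critical for the original problem.

Two cases remain open. For schedules with drops, there is a gap between the conditions $\sqrt t\,\mu_t\to0$ and $\sum_t\mu_t/\sqrt t<\infty$. We also do not classify slow schedules that have $\mu_{t+1}/\mu_t\to1$ but violate (7).

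# Supplement

## A Proof of Proposition 1

Write $B=F-\ell$. Comparing with $\xi=0$ and using Cauchy–Schwarz, we may restrict the minimum to the compact set $\sum_k\alpha_k\|\xi_k\|^2\le\Lambda$. On this set the expression being minimized is $(\sum_k\alpha_kM_k)$-Lipschitz in $w$ and $\Lambda$-Lipschitz in $\mu$. The same then holds for $B$. Semi-algebraicity follows from the Tarski–Seidenberg theorem.

If $w=\sum_k\alpha_kv_k$, then

$$\sum_k\alpha_k\|v_k-z\|^2=\sum_k\alpha_k\|v_k-w\|^2+\|w-z\|^2.$$

The points $v_{t,k}$ jointly minimize $\sum_k\alpha_k[f_k(v_k)+\|v_k-z_t\|^2/(2\mu_t)]$. Hence $w_t$ minimizes $B(w,\mu_t)+\|w-z_t\|^2/(2\mu_t)$.

Compare $w_t$ with $v$, and apply at both points the bound

$$|\ell(w)-\ell(w_{t-1})-\langle\nabla\ell(w_{t-1}),w-w_{t-1}\rangle|\le\tfrac L2\|w-w_{t-1}\|^2.$$

This gives the first inequality in (3).

Minimality also shows that $\nabla\ell(w_t)+(z_t-w_t)/\mu_t$ is a Fréchet subgradient of $F(\cdot,\mu_t)$ at $w_t$. Its norm is at most $(L+1/\mu_t)d_t$, which gives the second inequality. For (4), take $v=w_{t-1}$ and use the Lipschitz bound in $\mu$. ■

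## B Proof of Proposition 2

For $x$ in the ball, put $\rho(x,\mu)=\operatorname{dist}(x,S_\mu)$. Define

$$\kappa(x,\mu)=\limsup_{\mu'\to\mu}\frac{|\rho(x,\mu')-\rho(x,\mu)|}{|\mu'-\mu|}\in[0,\infty],\qquad \kappa^*(\mu)=\min\Big\{\frac1\mu,\ \sup_x\kappa(x,\mu)\Big\}.$$

Choose a definable curve $x(\mu)$ with $\kappa(x(\mu),\mu)\ge\kappa^*(\mu)/2$, and let $h(\mu)=\rho(x(\mu),\mu)$. Since $\rho$ is 1-Lipschitz in $x$, for small $\mu$ we have

$$\kappa^*(\mu)\le2\big(|h'(\mu)|+\|x'(\mu)\|\big).$$

By (5), after decreasing $\epsilon$, the right side is at most $\epsilon\mu^{\epsilon-1}<1/\mu$ for small $\mu$. Thus $\kappa(x,\mu)\le\epsilon\mu^{\epsilon-1}$ for every $x$.

Each $\rho(x,\cdot)$ is therefore locally Lipschitz on a common interval. Integration gives $|\rho(x,\mu')-\rho(x,\mu)|\le(\mu')^\epsilon-\mu^\epsilon$. Now take $x\in S_\mu\cup S_{\mu'}$. ■

## C Proofs of Propositions 3 and 4

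**Proposition 3.** Where $m(r,\mu)<\infty$, choose $\gamma(r,\mu)\in D$ definably, with $G(\gamma,\mu)=r$ and $|\nabla G|(\gamma,\mu)\le m+\omega$. Elsewhere let $\gamma$ be a fixed point of $D$. Set

$$\varphi(r,\mu)=\int_{-\infty}^r\min\Big\{\|\partial_s\gamma(s,\mu)\|_1,\ \frac1{\omega(\mu)}\Big\}\,ds .$$

By cell decomposition, for each $\mu$ the line splits into finitely many points and a uniformly bounded number of intervals. On each interval:

- $\gamma$ is $C^1$ with monotone coordinates;
- $m$ is either always finite or always infinite;
- the same term attains the minimum.

On such an interval, the integral is a signed sum of increments of coordinates of $\gamma$, or a length divided by $\omega$. So $\varphi$ is definable. It is bounded because $D$ is bounded, and it is clearly nondecreasing and $1/\omega$-Lipschitz in $r$.

On an interval where $m$ is finite, $G(\gamma(r,\mu),\mu)-G(\gamma(r',\mu),\mu)=r-r'$. Letting $r'\uparrow r$ gives $1\le(m+\omega)\|\partial_r\gamma\|$. This proves the lower bound on $\partial_r\varphi$. ■

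**Proposition 4.** Proposition 3 with $\omega(\mu)=\mu$ bounds $\int dr/(m(r,\mu)+\mu)$ uniformly in $\mu$. The limit $m_0(r)=\lim_{\mu\downarrow0}\min\{1,m(r,\mu)\}$ exists and is definable. By Fatou's lemma, $1/m_0$ is locally integrable.

The power asymptotics of $m_0$ on each side of $r_0$ now give $\theta\in(0,1)$ such that $m_0(r)\ge2|r-r_0|^\theta$ for $r\ne r_0$ near $r_0$. For these $r$ the definable function

$$\tau(r)=\sup\{\mu'\le1:\ m(r,\mu)\ge|r-r_0|^\theta\text{ for all }\mu<\mu'\}$$

is positive. So $\tau(r)\ge|r-r_0|^N$ near $r_0$, for some $N>0$.

Take $r=G(w,\mu)$. If $\mu<|r-r_0|^N$, the slope is at least $|r-r_0|^\theta$. Otherwise $|r-r_0|^\theta\le\mu^{\theta/N}$. ■

## D Proof of Theorem 1

### D.1 The recursion

Let $e=(1,0)$ and $p_j=a_j+b$, so that

$$p_A=(-3,H-20),\qquad p_B=(1,H),\qquad p_C=(5,H-4).$$

Note that $H>30$ and $\|p_j\|\le H+1$.

Suppose $x_{t-1}\in[0,1]$ and $\|y_{t-1}\|\le1$. Put

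$$u_t=y_{t-1}/\mu_t,\qquad\zeta_t=u_t+x_{t-1}e.$$

The gradient step produces $(x_{t-1}+\mu_t^2u_t^{(1)},\ \mu_t\zeta_t)$.

Each $g_k$ is $M$-Lipschitz, with or without its floor $-3M$. Its proximal points therefore lie in $\{\|y\|\le3\}$, where the floor has no effect. The three proximal points are

$$\mu_t(\zeta_t-\Pi\zeta_t),\qquad\mu_t(\zeta_t+a_{j_t}),\qquad\mu_t(\zeta_t+b).$$

Here $\Pi$ is the projection onto the ball of radius $M$, and $j_t$ maximizes $\|a_j+\zeta_t\|$.

Writing $[\cdot]_0^1$ for the projection onto $[0,1]$, we obtain

$$x_t=\big[x_{t-1}+\mu_t^2u_t^{(1)}\big]_0^1,\qquad\frac{y_t}{\mu_t}=\zeta_t-\frac{\Pi\zeta_t}3+\frac{p_{j_t}}3=\rho_t\zeta_t+\frac{p_{j_t}}3,\tag{8}$$

where $\rho_t\in[2/3,1]$. Also $u_{t+1}=(\mu_t/\mu_{t+1})(y_t/\mu_t)$.

With $(s,n)=\zeta_t-p_B$, expanding the squares shows that $j_t$ maximizes the scores

$$S_A=-s-5n-2,\qquad S_B=0,\qquad S_C=s-n-2.\tag{9}$$

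From (8),

$$\frac{\|y_t\|}{\mu_t}\le\max\Big\{\frac23\|u_t\|+\frac{H+3}3,\ \|u_t\|-\frac{H-4}3\Big\}.$$

Separating the cases $\|u_t\|\ge H+6$ and $\|u_t\|<H+6$ gives

$$\|y_t\|\le\max\{\|y_{t-1}\|-\mu_t,\ M\mu_t\}.\tag{10}$$

So $\|y_t\|\le1$. By induction the run is bounded, and (8)–(10) hold for all $t$.

### D.2 Three properties of the switch

Call step $t$ *quiet* if $d_t\le\mu_t/30$.

**Lemma 1** *At a quiet step, $j_t\in\{A,B\}$ and $\|u_t-p_{j_t}-2x_{t-1}e\|\le0.1$. If $j_t=A$, then $u_t^{(1)}\le-0.9$. If $j_t=B$, then $u_t^{(1)}\ge0.9$ and $x_{t-1}\le3/4$. Consecutive quiet steps have the same $j_t$.*

**Proof:** By (8),

$$3(y_t-y_{t-1})/\mu_t=p_{j_t}+3x_{t-1}e-\Pi\zeta_t.$$

This has norm at most $0.1$, so $\|\Pi\zeta_t\|<M$ and $\Pi\zeta_t=\zeta_t$. The estimate on $u_t$ and the two sign bounds follow.

If $j_t=C$, then $(s,n)$ is within $0.1$ of $(4+3x_{t-1},-4)$. Then $S_A-S_C=-2s-4n\ge2-0.6>0$, a contradiction.

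If $j_t=B$, then $(s,n)$ is within $0.1$ of $(3x_{t-1},0)$. So $S_C\le0$ forces $3x_{t-1}\le2.2$.

Finally, at a quiet step $y_t^{(1)}$ has the same sign as $y_{t-1}^{(1)}$, which gives the last claim. ■

Define the sets

$$U=\big\{u:\ u^{(2)}\ge H,\ |u^{(1)}-1|\le u^{(2)}-H+\tfrac65\big\},$$

$$W=\Big\{u:\ u^{(2)}\ge H-21,\ |u^{(1)}|\le\frac{9u^{(2)}}{H-21}\Big\}.$$

**Lemma 2** *If $u_t\in U$ and $x_{t-1}\le3/5$, then $j_t=B$ and $u_{t+1}\in U$.*

**Proof:** We have $n\ge0$ and $|s|\le n+9/5$. So $S_A,S_C<0$, and $j_t=B$. Then

$$y_t/\mu_t=\big[p_B+\tfrac23(s,n)\big]+(\rho_t-\tfrac23)\zeta_t,$$

and the bracket lies in $U$.

The cone $Q=\{v:|v^{(1)}|\le v^{(2)}\}$ contains $\zeta_t$ and $U$, and $U+Q\subseteq U$. Hence $y_t/\mu_t\in U$. Multiplying by $\mu_t/\mu_{t+1}\ge1$ keeps it in $U$. ■

**Lemma 3** *If $u_t\in W$, then $u_{t+1}\in W$. If also $\mu_t\ge\lambda\mu_{t+1}$, then $u_{t+1}\in U$.*

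**Proof:** Let $v=y_t/\mu_t$. By (8),

$$v^{(2)}\ge\rho_tu_t^{(2)}+\frac{H-20}3\ge H-21,\qquad |v^{(1)}|\le\rho_t|u_t^{(1)}|+3\le\frac{9v^{(2)}}{H-21}.$$

So $v\in W$, and hence $u_{t+1}\in W$. After a drop by a factor of at least $\lambda$,

$$u_{t+1}^{(2)}-|u_{t+1}^{(1)}|\ge\frac{H-30}{H-21}\,u_{t+1}^{(2)}\ge\lambda(H-30)=H.$$

This implies $u_{t+1}\in U$. ■

### D.3 Nonconvergence

Let $I_i=\{t:2^{-i-1}<\mu_t\le2^{-i}\}$. If $|I_i|=o(4^i)$, then $t=o(4^i)$ for $t\in I_i$, and so $\sqrt t\,\mu_t\to0$. Hence there are $\kappa>0$ and infinitely many $i$ with $|I_i|\ge\kappa4^i$. We consider only large $i$ of this kind. Implied constants do not depend on $i$.

Remove the first $2^{i+1}+1$ indices of $I_i$, and call the remaining interval $J_i$. By (10), $\|y_t\|\le M2^{-i}$ on $J_i$ and at the index preceding it.

The function $F(\cdot,0)$ vanishes on $[0,1]\times\{0\}$ and is locally Lipschitz. So $|E_t|=O(2^{-i})$ at these indices. Summing (4) gives

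$$\sum_{t\in J_i}(d_t/\mu_t)^2=O(1).\tag{11}$$

Thus all but $O(1)$ steps in $J_i$ are quiet, and $J_i$ contains a block of $\Omega(4^i)$ consecutive quiet steps. On this block $j_t$ is constant by Lemma 1, and $\sum\mu_t^2\ge\kappa'$ for a fixed $\kappa'>0$.

Suppose that $x_t$ converges. On a block with $j_t=B$, (8) and Lemma 1 show that $x$ increases by at least $0.9\kappa'$. Therefore all late blocks have $j_t=A$. On such a block, $x$ either decreases by at least $0.9\kappa'$ or reaches $0$. Hence $x_t\to0$, and eventually $x_t\le3/5$.

At any quiet step, $u_t\in W$ by Lemma 1. By Lemma 3, a later drop puts $u_t$ in $U$. By Lemma 2, $j_t=B$ from some time on. This contradicts the existence of arbitrarily late blocks with $j_t=A$. ■

## E Proof of Theorem 2

Here $H=60$ and $M=120$. Fix a stage with step $\mu$. The variable $y$ obeys (8)–(10) and Lemmas 1 and 2. So does $y'$, with $1-x$ in place of $x$. The update for $x$ is

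$$x_t=[x_{t-1}+\mu^2D_t]_0^1,\qquad D_t=u_t^{(1)}-u_t'^{(1)}.$$

Consider the box $R=[-4,4]\times[0,H-19]$. If $u_t\in R$, then (9) gives $j_t=A$. Then (8), with $\rho_t=2/3$, gives $u_{t+1}\in R$. The same holds for $u'_t$.

Every stage below starts with $\|y\|,\|y'\|\le M\mu$, and (10) preserves these bounds. As in (11), the whole stage has $O(1)$ nonquiet steps. Together they move $x$ by $O(\mu^2)$, which is less than $0.01$ when $\eta$ is small.

At quiet steps, Lemma 1 gives

$$|D_t-(4x_{t-1}-2)|\le0.2\ \text{ in state }(A,A),\qquad D_t\ge1.8\ \text{ in state }(B,A).$$

*Stage 0.* Both switches start in $R$ and stay in state $A$. Quiet steps push $x$ down as long as $x\le0.01$. So $x\le0.01$ throughout, and eventually $x=0$. By (8), the stage converges to

$$(0,\ \mu p_A,\ \mu(p_A+2e)).$$

*The next stage.* After halving the step, $u_1=2p_A=(-6,80)\in U$. By Lemma 2, the first switch is in state $B$ until $x$ exceeds $0.6$.

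At the first quiet step, $1-x>3/4$. By Lemma 1 the second switch is then in state $A$ and in $R$, where it remains.

Quiet steps therefore raise $x$ until it exceeds $0.6$. After that $x\ge0.59$ by induction, because every quiet step in this range has $D_t\ge0.16$. So eventually $x=1$ and all steps are quiet. By Lemma 1 both switches are then in state $A$, and the stage converges to

$$(1,\ \mu(p_A+2e),\ \mu p_A).$$

The instance is invariant under $(x,y,y')\mapsto(1-x,y',y)$. So the same argument applies to every later stage, with the two ends exchanged. ■

## F Proof of Theorem 3

Let $D$ be a closed ball containing the run. We consider only large $t$, and $C$ denotes constants independent of $t$. Note that $d_t=O(\mu_t)$.

Both parts end with the summation argument of [4, 5]. If $V_t\downarrow0$ and $0<\theta<1$, then $\pi_t=V_{t-1}^{1-\theta}-V_t^{1-\theta}$ is summable, and concavity gives

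$$V_{t-1}-V_t\le\frac{V_{t-1}^\theta\,\pi_t}{1-\theta}.\tag{12}$$

It will suffice to show that $d_t\le d_{t-1}/2+\sigma_t$ for some summable sequence $\sigma_t\ge0$.

### F.1 Fast schedules

By (4), $E_t$ decreases to a finite limit $r_0$. Put $V_t=E_t-r_0$, and define

$$n(s)=\inf\{|\nabla F|(w,\mu):\ w\in D,\ 0<\mu\le s/(4\Lambda),\ F(w,\mu)=r_0+s\}.$$

We claim that $n(s)\ge s^\theta$ for small $s>0$ and some $\theta\in(0,1)$. We may assume that $n(s)$ is finite for all small $s$.

Choose a definable curve $(w(s),\mu(s))$ of admissible pairs with slope at most $n(s)+s$. By monotonicity and l'Hôpital's rule, $|\mu'(s)|\le1/(2\Lambda)$ for small $s$. Comparing the values of $F$ at $s$ and at $s'\uparrow s$ gives

$$1\le(n(s)+s)\|w'(s)\|+\tfrac12 .$$

The claim now follows from (5).

*Steps with $V_{t-1}\ge5\Lambda\mu_{t-1}$.* Apply the claim with $s=V_{t-1}-\Lambda\mu_{t-1}\ge\frac45V_{t-1}$. With (3), this yields $V_{t-1}^\theta\le3d_{t-1}/\mu_{t-1}$. By (4), (12) and $\mu_t\le\mu_{t-1}$,

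$$d_t^2\le C\pi_td_{t-1},\qquad\text{so}\qquad d_t\le d_{t-1}/2+C\pi_t .$$

*The remaining steps.* Let $T_i$ be the set of these steps with $2^i<t\le2^{i+1}$. Summing (4) from the first element of $T_i$ gives $\sum_{t\in T_i}d_t^2\le5\Lambda\mu_{2^i}^2/c$. By Cauchy–Schwarz,

$$\sum_{t\in T_i}d_t\le C\,2^{i/2}\mu_{2^i}.$$

This is summable in $i$, by Cauchy condensation applied to $\mu_t/\sqrt t$. Part (a) follows. ■

### F.2 Regular schedules

**Step 1: Rescale the surrogate.** Apply Proposition 3 to $G(w,s,\mu)=F(w,\mu)+s^2$ on $D\times[0,1]$, with $\omega(\mu)=\mu^{q-1}$.

The slope of $G$ in $(w,s)$ is at most $|\nabla F|(w,\mu)+2|s|$. Let $w\in D$, $r=F(w,\mu)$ and $0\le\Delta\le1$. Every level in $[r,r+\Delta]$ is attained by $G$ at some $(w,s)$ with $s\le\sqrt\Delta$. Hence

$$\varphi(r+\Delta,\mu)-\varphi(r,\mu)\ge\frac{\Delta}{|\nabla F|(w,\mu)+2\sqrt\Delta+\mu^{q-1}}.$$

Define the bounded definable function $\Psi(w,\mu)=\varphi(F(w,\mu),\mu)$, and write $\Psi_t=\Psi(w_t,\mu_t)$.

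Take $\Delta_t=cd_t^2/\mu_t$. For large $t$ we have $\Delta_t\le1$ and $\sqrt{\Delta_t}\le d_t/\mu_t$. By (3),

$$\varphi\big(F(w_t,\mu_t)+\Delta_t,\mu_t\big)\ge\Psi_t+\frac{cd_t^2}{4d_t+\mu_t^q}.\tag{13}$$

**Step 2: Transport the iterate.** For each $\mu$, the graph of $\Psi(\cdot,\mu)$ over $D$ is compact. Apply Proposition 2 to these graphs. It gives $\epsilon\in(0,1)$ and points $\hat w_t\in D$ with

$$\|\hat w_t-w_{t-1}\|\le\delta_t,\qquad\Psi(\hat w_t,\mu_t)\le\Psi_{t-1}+\delta_t,$$

where

$$\delta_t=\mu_{t-1}^\epsilon-\mu_t^\epsilon\le\mu_t^\epsilon\Big(\frac{\mu_{t-1}}{\mu_t}-1\Big).$$

Use $v=\hat w_t$ in (3), and apply $\varphi(\cdot,\mu_t)$ to both sides. This function is nondecreasing and $\mu_t^{1-q}$-Lipschitz. With (13), we get

$$\Psi_t+\frac{cd_t^2}{4d_t+\mu_t^q}\le\Psi_{t-1}+\delta_t+\frac{\delta_t^2}{\mu_t^q}.$$

The $\delta_t$ telescope. So the second condition in (7) gives

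$$R_t:=\sum_{i>t}\Big(\delta_i+\frac{\delta_i^2}{\mu_i^q}\Big)\le C\mu_t^\epsilon.$$

Hence $\Psi_t+R_t$ decreases to a finite limit $r_0$. The sequence $V_t=\Psi_t+R_t-r_0$ decreases to $0$ and satisfies

$$\frac{cd_t^2}{4d_t+\mu_t^q}\le V_{t-1}-V_t.\tag{14}$$

**Step 3: Sum the steps.** By (3) and the properties of $\varphi$, we have $|\nabla\Psi|(w_t,\mu_t)\le2d_t/\mu_t^q$. Apply Proposition 4 to $\Psi$ at $r_0$. It gives $\theta\in(0,1)$ and $\epsilon'>0$ such that, for large $t$,

$$V_t^\theta\le|\Psi_t-r_0|^\theta+R_t^\theta\le\frac{2d_t}{\mu_t^q}+\mu_t^{\epsilon'}.\tag{15}$$

If $d_t\ge\mu_t^q$, then (14) gives $d_t\le\frac5c(V_{t-1}-V_t)$.

Otherwise, combine (14), (12), and (15) at index $t-1$. Since $\mu_t\le\mu_{t-1}$,

$$d_t^2\le C\mu_t^q\,V_{t-1}^\theta\,\pi_t\le C\pi_t\big(2d_{t-1}+\mu_{t-1}^{q+\epsilon'}\big).$$

In both cases,

$$d_t\le\tfrac12d_{t-1}+\tfrac14\mu_{t-1}^{q+\epsilon'}+C\pi_t+\tfrac5c(V_{t-1}-V_t).$$

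The last three terms are summable, by the first condition in (7) and by telescoping. Part (b) follows. ■

## G Proof of Theorem 4

**(a)** The vector $s_{t,k}=(z_t-v_{t,k})/\mu_t$ is a Fréchet subgradient of $f_k$ at $v_{t,k}$, and it has norm at most $M_k$. In particular $v_{t,k}\to w^*$. By (2),

$$\Big\|\nabla\ell(w_{t-1})+\sum_k\alpha_ks_{t,k}\Big\|=d_t/\mu_t .$$

Since $\sum_td_t<\infty$ and $\sum_t\mu_t=\infty$, the right side tends to zero along a subsequence. Pass to a further subsequence on which every $s_{t,k}$ converges. The limits lie in $\partial f_k(w^*)$, which proves the inclusion.

**(b)** Let $z\in[0,1]$ and $\mu\le1$. The proximal points of the three uncapped hinge losses are

$$\min\{z+\mu,1\},\qquad z-\mu,\qquad z+\mu/2.$$

In each case the optimal value is below $2$, so the cap changes nothing. Thus $w_t=T_{\mu_t}(z_t)$, where $z_t=(1-\mu_t/9)w_{t-1}$ and

$$T_\mu(z)=z+\tfrac13\big(\min\{\mu,1-z\}-\mu/2\big).$$

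The map $T_\mu$ is increasing and sends $[0,1]$ into itself.

If $z_t\le1-\mu_t$, then $w_t=z_t+\mu_t/6\ge w_{t-1}+\mu_t/18$. Otherwise $w_t\ge T_{\mu_t}(1-\mu_t)\ge1-\mu_t$. Therefore

$$0\le1-w_t\le\max\{1-w_{t-1}-\mu_t/18,\ \mu_t\}.$$

Since $\mu_t\to0$ and $\sum_t\mu_t=\infty$, it follows that $w_t\to1$. ■
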